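\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\nil}{\mathit{nil}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\Open}{\mathrm{Open}}
\newcommand{\CA}{\mathrm{CA}}
\newcommand{\Card}{\mathrm{Card}}
\newcommand{\IND}[1]{{#1}\text{-}\mathrm{IND}}
\newcommand{\MIND}[1]{{#1}\text{-}\mathrm{MIND}}
\newcommand{\SIND}[1]{{#1}\text{-}\mathrm{SIND}}

\title{Existential induction for lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study induction for lists in the language of $\nil$, $\cons$, and a
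concatenation operation defined by recursion on its left argument. Hetzl and
Vierling showed that quantifier-free big-step induction on one variable does
not prove right cancellation of concatenation, and conjectured the same for
simultaneous induction on several variables. We prove this conjecture and
extend it to all induction formulas in negation normal form without universal
list quantifiers. Parameters, existential list quantifiers, and arbitrary
element quantifiers are allowed. The induction hypothesis may be used at every
smaller tuple obtained by removing a bounded number of leading elements, and
the number of available elements may be fixed to any finite $q\geq 2$. In
particular, existential induction does not imply universal induction in this
language.
\end{abstract}

\section{Introduction}

This article is concerned with the induction formulas that are needed to prove
elementary facts about lists. The question arises in automated inductive
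theorem proving, where a prover has to find its own induction formulas and
usually searches only a small syntactic class. An independence result for such
a class applies to every method whose proofs stay within it, whatever its
search strategy.

For natural numbers, results of this kind are known for a parameter-free
existential induction rule \cite{HV22} and for subsystems of quantifier-free
induction \cite{HW}. Weiser \cite{Weiser} also studies such subsystems for other
inductive data types. Cancellation principles in theories of concatenation
without induction are compared in \cite[Appendix~C]{Visser}.

The closest earlier work is that of Hetzl and Vierling \cite{HV}, which we cite
by the numbering of the arXiv version. Although quantifier-free induction proves
cancellation for the addition of natural numbers \cite{Shoenfield}, they show
that quantifier-free induction on one list variable, with arbitrary step sizes,
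does not prove
\begin{equation}\label{eq:rc}
  Y\frown X=X\rightarrow Y=\nil
\end{equation}
\cite[Theorem~4.7]{HV}. This is a special case of right cancellation,
$Y\frown X=Z\frown X\rightarrow Y=Z$, which is provable by $\forall_1$ induction
\cite[Lemma~4.6]{HV}. They conjecture that quantifier-free simultaneous big-step
induction does not prove right cancellation either
\cite[Conjecture~4.17]{HV}, and they ask how $\exists_1$ and $\forall_1$
induction over lists with concatenation are related.

We show that \eqref{eq:rc} remains unprovable in their base theory when both the
induction principle and the class of induction formulas are enlarged
(Theorem~\ref{thm:main}). The principle, which we call suffix induction,
contains simultaneous big-step induction. The formulas, in negation normal
form, may use every quantifier except the universal list quantifier. The
theorem holds for every finite number $q\geq2$ of elements. It proves the
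conjecture and shows that $\exists_1$ induction does not imply $\forall_1$
induction. It becomes false if one universal list quantifier is admitted, or if
$q=1$.

The proof builds on three known ideas. From \cite{HV} we take the use of an
$\omega$-th power to refute cancellation, and the comparison of distant tails of
a non-standard list with finite lists. The use of forcing to obtain existential
induction goes back to Paris and Wilkie \cite{PW}, see also \cite{AM}. Finally,
we modify a solution of word equations by replacing factors that are not cut by
the equations, as in the inexpressibility method of Karhum\"aki, Mignosi, and
Plandowski \cite{KMP}. Our main additional ingredient is a self-similar word in
which $\omega$-th powers occur at every scale.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:suffix} introduces
suffix induction and reduces our task to positive existential formulas.
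Section~\ref{sec:cancel} contains the construction of the model. It ends with a
short negative answer to a further question of \cite{HV}, on the cancellation of
a single element.

\section{Preliminaries}\label{sec:prelim}

We describe in turn the formulas, the theories, and the infinite words that we
use.

\subsection{Many-sorted first-order logic}

Our logic is classical first-order logic with equality and two sorts, elements
and lists. In formulas, lower case variables range over elements and upper case
variables over lists. The language $\mathcal L_1$ consists of the list constant
$\nil$ and the operations $\cons(x,X)$ and $X\frown Y$. We abbreviate
$\cons(x_1,\dots\cons(x_n,X)\dots)$ by $\cons(x_1,\dots,x_n;X)$, which is $X$ if
$n=0$.

The classes of quantifier-free, existential, and universal $\mathcal L_1$
formulas are denoted by $\Open$, $\exists_1$, and $\forall_1$. A formula is
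\emph{positive} if it is built from equations, $\top$, and $\bot$ by $\wedge$,
$\vee$, and existential quantifiers. Homomorphisms preserve positive formulas.

\begin{definition}
$\EE$ is the closure of $\Open$ under $\wedge$, $\vee$, existential quantifiers
of both sorts, and universal quantifiers over elements.
\end{definition}

\subsection{Induction and lists}

We use the base theory of \cite{HV}.

\begin{definition}
The theory $T_1$ consists of the universal closures of
\begin{gather*}
  \nil\neq\cons(x,X),\qquad
  \cons(x,X)=\cons(y,Y)\rightarrow x=y\wedge X=Y,\\
  \nil\frown Y=Y,\qquad
  \cons(x,X)\frown Y=\cons(x,X\frown Y).
\end{gather*}
The case analysis axiom $\CA$ is
$(\forall X)(X=\nil\vee(\exists y)(\exists Y)\,X=\cons(y,Y))$. The sentence
$\Card_q$ states that the element sort has exactly $q$ members.
\end{definition}

The next definition is \cite[Definition~4.16]{HV}. Induction formulas may always
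have parameters of both sorts, and axioms are universally closed.

\begin{definition}
Let $d_1,\dots,d_m\geq1$. The simultaneous big-step induction axiom for
$\varphi(X_1,\dots,X_m)$ concludes $(\forall\vec X)\varphi$ from two premises:
\begin{enumerate}[label=(\roman*)]
\item $\varphi(\vec X)$ holds whenever some $X_i$ has the form
  $\cons(x_1,\dots,x_j;\nil)$ with $j<d_i$;
\item $\varphi(\vec X)\rightarrow
  \varphi(\cons(\vec x_1;X_1),\dots,\cons(\vec x_m;X_m))$ holds for all $\vec X$
  and all tuples $\vec x_i$ of length $d_i$.
\end{enumerate}
The theory $\MIND{\Phi}$ consists of all these axioms for $\varphi\in\Phi$.
Big-step induction is the case $m=1$, and $\IND{\Phi}$ is the case $m=d_1=1$.
\end{definition}

\subsection{Words over linear orders}

A \emph{word} is a countable linear order whose positions carry letters, taken
up to isomorphism. Concatenation is the ordered sum and is written as
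juxtaposition. The empty word is $\varepsilon$. The sum of $\omega$ copies of $U$
is $U^\omega$, so that $UU^\omega=U^\omega$. If $U=uV$ with $u$ of finite length
$n$, then $V$ is determined and is denoted by $U\uparrow n$. A map from letters to
non-empty words extends to all words by ordered sums. We call it a
\emph{substitution}.

From now on $\Sigma$ is a finite alphabet with two distinguished letters $\circ$
and $\bullet$. The \emph{markers} are the words
${\circ}{\circ}{\bullet}^n{\circ}{\bullet}$ with $n\geq1$. An occurrence of a
marker in a word is an interval that spells it.

\begin{lemma}\label{lem:markers}
Distinct occurrences of markers in a word are disjoint.
\end{lemma}
\begin{proof}
If two occurrences meet, then one starts inside the other. A marker ends in
$\bullet$ and contains ${\circ}{\circ}$ only at its beginning, so both start at the
same position. The following run of $\bullet$ determines the marker.
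\end{proof}

A \emph{replacement} is a map $h$ that assigns non-empty words to the markers and
to the letters outside $\Sigma$. The word $h(U)$ results from replacing all their
occurrences in $U$ simultaneously. This is well defined by
Lemma~\ref{lem:markers}, which also gives the following.

\begin{lemma}\label{lem:cross}
At most one occurrence of a marker in $UV$ meets both $U$ and $V$. If there is
none, or if the replacement $h$ fixes this marker, then $h(UV)=h(U)h(V)$.
\end{lemma}
\begin{proof}
Such an occurrence contains the last position of $U$, so it is unique. Its
positions belong to no occurrence inside $U$ or inside $V$. Hence they are left
unchanged on both sides of the equation. All other positions are treated alike
on both sides.
\end{proof}

\section{Suffix induction}\label{sec:suffix}

In simultaneous big-step induction each variable decreases by a fixed amount.
The following principle allows the amounts to depend on the tuple, allows some
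variables to stay unchanged, and provides several hypotheses at once.

\begin{definition}
For $m,K\geq1$ let $\vec Y\prec_K\vec X$ be the formula
\[
  \bigvee_{\vec d\in\{0,\dots,K\}^m\setminus\{\vec0\}}\ \bigwedge_{i=1}^m
  (\exists x_1)\dots(\exists x_{d_i})\,X_i=\cons(x_1,\dots,x_{d_i};Y_i).
\]
The theory $\SIND{\Phi}$ of suffix induction consists of $\CA$ and the axioms
\[
  (\forall\vec X)\Bigl((\forall\vec Y)\bigl(\vec Y\prec_K\vec X\rightarrow
  \varphi(\vec Y)\bigr)\rightarrow\varphi(\vec X)\Bigr)
  \rightarrow(\forall\vec X)\varphi(\vec X)
\]
for all $m,K\geq1$ and $\varphi\in\Phi$.
\end{definition}

For example, we may derive $\varphi(\cons(x,X),\cons(y,Y))$ from
$\varphi(X,\cons(y,Y))$ and $\varphi(\cons(x,X),Y)$, following the recursion that
merges two lists.

\begin{lemma}\label{lem:contains}
$\SIND{\Phi}\vdash\MIND{\Phi}$.
\end{lemma}
\begin{proof}
Assume the two premises for $\varphi$ and $\vec d$, and use suffix induction with
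$K=\max_i d_i$. By repeated use of $\CA$, either the first premise applies to
$\vec X$, or $X_i=\cons(\vec x_i;Y_i)$ with $\vec x_i$ of length $d_i$ for all $i$.
In the latter case $\vec Y\prec_K\vec X$, and the second premise applies.
\end{proof}

In the models that we construct it will be enough to verify induction for
positive formulas.

\begin{lemma}\label{lem:positive}
Let $M\models T_1$ have a finite element sort and satisfy left cancellation,
$Z\frown U=Z\frown V\rightarrow U=V$. If $M$ satisfies $\CA$ and suffix induction
for positive formulas, then $M\models\SIND{\EE}$.
\end{lemma}
\begin{proof}
Let $\delta(U,V)$ say that one of $U,V$ is $\nil$ and the other is a $\cons$, or
that they begin with different elements. Using the finitely many elements as
parameters, we can write $\delta$ as a positive formula. Put
\[
  X\mathbin{\#}Y\ :\equiv\ (\exists Z)(\exists U)(\exists V)
  \bigl(X=Z\frown U\wedge Y=Z\frown V\wedge\delta(U,V)\bigr).
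\]
By left cancellation, $X\mathbin{\#}Y$ implies $X\neq Y$. For the converse we prove
the positive formula $X=Y\vee X\mathbin{\#}Y$ by suffix induction with $K=1$. By
$\CA$ there are three cases. If both lists are $\nil$, then $X=Y$. If
$\delta(X,Y)$ holds, take $Z=\nil$. Otherwise $X=\cons(e,X')$ and $Y=\cons(e,Y')$.
Then we apply the hypothesis to $(X',Y')$ and, if $X'\mathbin{\#}Y'$, change the
witness $Z$ to $\cons(e,Z)$.

Thus negated list equations are positively definable in $M$. Negated element
equations are finite disjunctions of positive formulas, and universal element
quantifiers are finite conjunctions. So every $\EE$ formula is equivalent in $M$
to a positive formula with parameters.
\end{proof}

\section{Right cancellation of list concatenation}\label{sec:cancel}

We begin with two situations in which \eqref{eq:rc} is provable. They account for
the hypotheses of the theorem.

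\begin{lemma}\label{lem:sharp}
Formula \eqref{eq:rc} is provable
\begin{enumerate}[label=(\roman*)]
\item in $T_1+\CA$ by one-step induction on $V$ in
  $(\forall U)\,U\frown X\neq V$;
\item in $T_1+\Card_1+\IND{\Open}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) suppose that $Y\frown X=X$ and $Y=\cons(y,Y')$. Then
$X=\cons(y,Y'\frown X)$. By case analysis on $U$, every list $U\frown X$ therefore
has the form $\cons(u,U'\frown X)$. This gives both the base and the step of the
induction. Its conclusion is contradictory for $U=\nil$ and $V=X$.

For (ii), induction on $Y$ gives $Y\frown\nil=Y$ and, as all elements are equal,
$Y\frown\cons(x,X)=\cons(x,Y\frown X)$. Now \eqref{eq:rc} follows by induction
on $X$.
\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every natural number $q\geq2$,
\[
  T_1+\Card_q+\SIND{\EE}\ \nvdash\ Y\frown X=X\rightarrow Y=\nil .
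\]
\end{theorem}

Let $|\Sigma|=q$. The non-standard lists of our model are assembled from intervals
of one word $D$ over an auxiliary infinite alphabet. A forcing construction then
identifies the auxiliary letters that can begin or end a list with markers.

\begin{definition}
Let $\Gamma=\{a_\sigma,b_\sigma\mid\sigma\in\{0,1,2\}^*\}$ be disjoint from
$\Sigma$. Consider the ordered tree in which a node of type $\sigma$ has the
following children: a leaf $a_\sigma$, a node of type $\sigma0$, an
$\omega$-sequence of nodes of type $\sigma1$, a node of type $\sigma2$, and a leaf
$b_\sigma$. The leaves below a node of type $\sigma$, from left to right, form the
word $D_\sigma$. Thus
\[
  D_\sigma=a_\sigma\,D_{\sigma0}\,D_{\sigma1}^{\omega}\,D_{\sigma2}\,b_\sigma .
\]
We put $D=D_\varepsilon$. The depth of $a_\sigma$ and $b_\sigma$ is $|\sigma|$. The
letters $a_{\tau20^n}$ with $n\geq0$ are \emph{hidden}, and the other letters of
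$\Gamma$ are \emph{visible}. By $\Gamma_\ell$ we denote the finite set of visible
letters of depth less than $\ell$.

A \emph{segment} is the word on a non-empty closed interval of $D$ whose two end
letters are visible. An \emph{$\ell$-segment} is a segment that begins with some
$a_\sigma$ and ends with some $b_\tau$, where $|\sigma|=|\tau|=\ell$.
\end{definition}

An $\ell$-segment is an ordered sum of words $D_\rho$ with $|\rho|=\ell$ and of
letters of depth less than $\ell$. It begins with $D_\sigma$ and ends with
$D_\tau$, and in particular it is infinite.

\begin{lemma}\label{lem:D}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The occurrences of any letter in $D$ are well-ordered. The final part of $D$
  that starts at a position depends, as a word, only on the letter at that
  position.
\item $D_\sigma$ begins with $a_\sigma a_{\sigma0}a_{\sigma00}\cdots$ and ends with
  $\cdots b_{\sigma22}b_{\sigma2}b_\sigma$, and each of these letters occurs only
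  once in $D_\sigma$. Let $E$ result from $D_\sigma$ by deleting finitely many
  letters at both ends, and let $a_\pi$ be visible. Then an injective renaming of
  letters, which sends visible letters to visible letters, turns $E$ into $D_\pi$.
\item Deleting the first or the last letter of a segment leaves a segment or
  $\varepsilon$. An infinite segment with end letters in $\Gamma_\ell$ has the form
  $uPu'$ with $u,u'\in\Gamma_\ell^*$ and $P$ an $\ell$-segment.
\item Every finite non-empty family of $\ell$-segments with the same first letter
  has a member $S$ such that each member is $S$ or has the form $SuP$ with
  $u\in\Gamma_\ell^*$ and $P$ an $\ell$-segment.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), a node of type $\sigma$ is specified by choosing one of $\omega$ siblings
for each digit $1$ of $\sigma$, and these nodes are ordered lexicographically by
the choices. The word formed by the right siblings of a node depends only on its
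type. By induction on $|\sigma|$, so does the whole word to the right of the node.

The first claim of (ii) is immediate from the tree. For the second, map the first
$\omega$ letters of $E$ in order to those of $D_\pi$, and proceed likewise at the
right end. On the remaining letters use $a_{\sigma\tau}\mapsto a_{\pi\tau}$ and
$b_{\sigma\tau}\mapsto b_{\pi\tau}$. All $a_{\pi0^n}$ are visible, and for
$\tau\notin0^*$ the visibility of $a_{\sigma\tau}$ depends only on $\tau$.

For (iii), the pairs of adjacent letters of $D$ are
\[
  a_\sigma a_{\sigma0},\qquad b_{\sigma0}a_{\sigma1},\qquad
  b_{\sigma1}a_{\sigma1},\qquad b_{\sigma2}b_\sigma .
\]
Except at the ends of $D$, every visible position has an immediate neighbour on
each side, and these neighbours are visible. Walking to the right, we meet letters
$b$ of decreasing depth and then letters $a$ of increasing depth, and the depth
changes by at most one in each step. So in an infinite segment that starts in
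$\Gamma_\ell$, we leave $\Gamma_\ell$ after finitely many steps, at a letter
$a_\sigma$ of depth $\ell$. Walking to the left from its end we likewise reach a
letter $b_\tau$ of depth $\ell$.

For (iv), by (i) all members can be read from the same position of $D$. Let $S$ be
the one that ends first. In a longer member, the walk to the right from the end of
$S$ passes through finitely many letters of $\Gamma_\ell$ and then reaches a
visible letter $a_\sigma$ of depth $\ell$.
\end{proof}

We next define the finite stages of the construction.

\begin{definition}
A \emph{name} is a finite product of segments and letters of $\Sigma$. The
countable set of names is denoted by $\LL$. The \emph{rank} of a tuple of names is
the least total number of infinite segments in such factorizations of its members.

A \emph{labelling} is a finite partial map $s$ from visible letters to markers. We
regard it as a substitution that fixes all other letters. The structure $N_s$ has
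the elements $\Sigma$ and the lists $s(\LL)$. It interprets $\nil$ by
$\varepsilon$, and $\cons$ and $\frown$ by concatenation.
\end{definition}

We allow letters of $\Sigma$ and names as constants in formulas. The name $U$ is a
single constant, with value $s(U)$ in $N_s$. If $s\subseteq s'$, then $s'$ is a
homomorphism from $N_s$ onto $N_{s'}$ that respects these constants.

\begin{lemma}\label{lem:base}
Every $N_s$ satisfies $T_1$ and left cancellation.
\end{lemma}
\begin{proof}
The axioms of $T_1$ hold for words, and finite prefixes can be cancelled. By
Lemma~\ref{lem:D}(iii) with $\ell$ large, an infinite list of $N_s$ has the form
$Uu$, where $u$ is finite and $U$ ends in a letter $x\in\Gamma$. It remains to
cancel $U$. Given an isomorphism between $UV$ and $UV'$, either it or its inverse
maps $U$ into $U$. This map is strictly increasing on the occurrences of $x$ in
$U$, which are well-ordered by Lemma~\ref{lem:D}(i). It therefore fixes the last
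occurrence, and hence restricts to an isomorphism between $V$ and $V'$.
\end{proof}

\begin{definition}
A \emph{condition} is a pair $(s,B)$ of a labelling and a finite set of markers.
The condition $(s',B')$ \emph{extends} $(s,B)$ if $s\subseteq s'$,
$B\subseteq B'$, and $s'\setminus s$ takes no value in $B$. A condition $(s,B)$
\emph{satisfies} a positive sentence $\chi$ if $N_s\models\chi$. It
\emph{excludes} $\chi$ if none of its extensions satisfies $\chi$.
\end{definition}

Extension is reflexive and transitive, and it preserves satisfaction and
exclusion. For each $\chi$, every condition has an extension that satisfies or
excludes $\chi$. To control the tails of a list, we plan the labels at the ends of
the words $D_\sigma$ in advance.

\begin{definition}
A \emph{frame} consists of a number $\ell\geq1$, a condition $p=(s,B)$ where $s$
has domain $\Gamma_\ell$, and an injective map $\kappa$ from the visible letters
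among
\[
  a_{\sigma0^n},\ b_{\sigma2^n}\qquad(|\sigma|=\ell,\ n\in\NN)
\]
to markers that are neither in $B$ nor values of $s$. A labelling $s'$ is
\emph{admissible} if $(s',B)$ extends $p$ and $s'$ agrees with $\kappa$ where both
are defined. A positive sentence $\chi$ is \emph{attainable} if every admissible
labelling is contained in an admissible labelling $s''$ with
$N_{s''}\models\chi$.
\end{definition}

Adding a finite part of $\kappa$ to an admissible labelling keeps it admissible.
The next lemma is the central step. It transfers a positive formula from finite
lists to distant tails of infinite ones.

\begin{lemma}\label{lem:transfer}
Fix a frame and $n_0\in\NN$. Let $\psi(Y_1,\dots,Y_r)$, $r\geq1$, be a positive
formula with at most $k$ occurrences of $\cons$ and $\frown$ in total. Let $C$
consist of the visible letters among
\[
  a_{\sigma0^n}\ \ (n\leq n_0+k),\qquad b_{\sigma2^n}\ \ (n<r(k+1)),
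  \qquad\text{where }|\sigma|=\ell .
\]
For $j=1,\dots,r$ let $Q_j=S_j\uparrow\lambda_j$, where $S_j$ is an $\ell$-segment
and $\lambda_j>n_0+k$. Let $v_j$ be the prefix of $Q_j$ of length $k+1$, and let
$V$ be the set of letters of $v_1,\dots,v_r$. Assume that
\begin{enumerate}[label=(\alph*)]
\item no letter occurs in two of the words $v_j$;
\item every name in $\psi$ has the form $u_0P_1u_1\cdots P_nu_n$, where each $P_i$
  is an $\ell$-segment with at most $n_0$ initial letters deleted, and each
  $u_i\in\Sigma^*$ contains no marker from $\kappa(C\cup V)$;
\item no extension of $p$ excludes any sentence $\psi(\vec w)$ with
  $\vec w\in(\Sigma^*)^r$.
\end{enumerate}
Then $\psi(Q_1,\dots,Q_r)$ is attainable.
\end{lemma}
\begin{proof}
Let $s'$ be admissible. We may assume that it contains the restriction of $\kappa$
to $C\cup V$. Note that $C$ and $V$ are disjoint. We find witnesses for a finite
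instance of $\psi$ under an auxiliary labelling $t$, which need not be compatible
with $s'$, and carry them over to an extension of $s'$.

\medskip\noindent\emph{Step 1: a finite instance.}
For $|\sigma|=\ell$ write the last $r(k+1)$ letters of $D_\sigma$ as
$\beta_{\sigma,1}\cdots\beta_{\sigma,r}$, with factors of length $k+1$. Let
$b_{\sigma_j}$ be the last letter of $Q_j$, and put
\[
  w_j=\kappa(v_j\,\beta_{\sigma_j,j}\cdots\beta_{\sigma_j,r})\in\Sigma^*.
\]
The condition $(s\cup\kappa|_C,\,B\cup\kappa(C\cup V))$ extends $p$. By (c) it has
an extension whose labelling $t$ satisfies $N_t\models\psi(\vec w)$. By the choice
of this condition,
\begin{equation}\label{eq:unique}
  t^{-1}(\kappa(x))=\{x\}\ \text{ for }x\in C,\qquad
  t^{-1}(\kappa(x))=\varnothing\ \text{ for }x\in V.
\end{equation}

Put $\psi$ in prenex form and fix witnesses for $\psi(\vec w)$ in $N_t$. Each
occurrence of $\cons$ or $\frown$ is now evaluated as a product of two words. Call
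a marker \emph{critical} if one of its occurrences meets both factors of one of
these products. By Lemma~\ref{lem:cross} at most $k$ markers are critical. Since
$\kappa$ is injective, we can choose, for all $\sigma$ and $j$, letters
\[
  x_\sigma\in\{a_{\sigma0^n}\mid n_0\leq n\leq n_0+k\},\qquad
  y_{\sigma,j}\text{ in }\beta_{\sigma,j},\qquad c_j\text{ in }v_j
\]
whose $\kappa$-values are not critical. If $a_\sigma$ is hidden, then so are all
candidates for $x_\sigma$, and we choose any of them. We call the $x_\sigma$ and
$y_{\sigma,j}$ the \emph{cut letters}.

\medskip\noindent\emph{Step 2: a substitution that fixes $D$.}
Let $e$ exceed the depth of every letter labelled by $s'$. Fix $\sigma$ of length
$\ell$ and put $\pi_j=\pi_{\sigma,j}=\sigma10^e2^{j-1}$ for $j=1,\dots,r$. In the
tree of $D_\sigma$ choose a node of type $\pi_1$. Below it there is exactly one
node of each type $\pi_2,\dots,\pi_r$. For each of these $r$ nodes, cut $D_\sigma$
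just before its first child of type $\pi_j1$. This gives the second of the
factorizations
\begin{align*}
  D_\sigma&=u\ x_\sigma\ E\ \beta_{\sigma,1}\cdots\beta_{\sigma,r},\\
  D_\sigma&=u\ G\ D_{\pi_10}\ R_{\sigma,1}\cdots R_{\sigma,r}.
\end{align*}
Here $u$ is the finite prefix before $x_\sigma$, and $G$ begins with $x_\sigma$ and
ends with $a_{\pi_1}$. The segment $R_{\sigma,j}$ begins with $D_{\pi_j1}^\omega$.
It ends with $D_{\pi_{j+1}0}$ if $j<r$, and with $D_{\sigma2}b_\sigma$ if $j=r$. In
particular,
\begin{equation}\label{eq:absorb}
  R_{\sigma,j}=D_{\pi_j1}\,R_{\sigma,j}.
\end{equation}

We define a substitution $g$ that maps the first factorization to the second,
factor by factor. By Lemma~\ref{lem:D}(ii) the factors of the first have no letters
in common. The substitution fixes the letters of $u$, sends $x_\sigma$ to $G$, and
renames $E$ into $D_{\pi_10}$ as in Lemma~\ref{lem:D}(ii). If
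$\beta_{\sigma,j}=\beta'y_{\sigma,j}\beta''$, then it sends $\beta'$ letter by
letter to the first $|\beta'|$ letters of $R_{\sigma,j}$, sends $\beta''$ letter by
letter to the last $|\beta''|$ letters, and sends $y_{\sigma,j}$ to the segment in
between. We do this for every $\sigma$ of length $\ell$, and let $g$ fix the letters
of depth less than $\ell$.

Then $g(D_\sigma)=D_\sigma$ for $|\sigma|=\ell$, and $g$ fixes the first $n_0$
letters of $D_\sigma$. Hence $g(D)=D$, and $g(P_i)=P_i$ for all $P_i$ in (b). The
image of a visible letter begins and ends with a visible letter. Together with
$g(D)=D$ this shows that $g$ maps segments to segments.

\medskip\noindent\emph{Step 3: the new labelling.}
We extend $s'$ to a labelling $s''$. Let $z$ be labelled by $t$ and not be a cut
letter. If $z$ has depth less than $\ell$, or stands before $x_\sigma$ or after
$y_{\sigma,r}$ in some $D_\sigma$, then $g(z)=z$ and $s'(z)=t(z)$. Otherwise $g(z)$
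is a visible letter of some $D_{\pi_{\sigma,j}0}$ or a letter
$a_{\pi_{\sigma,j}10^n}$. These letters $g(z)$ are pairwise distinct, and we put
$s''(g(z))=t(z)$.

Next write $v_j=v_j'c_jv_j''$, and let $\tilde v_j$ consist of the last $|v_j''|$
letters of $D_{\pi1}$, where $\pi=\pi_{\sigma_j,j}$. These letters have the form
$b_{\pi12^n}$. They are therefore distinct from each other, also for different $j$,
and from the letters just labelled. We label them so that
$s''(\tilde v_j)=\kappa(v_j'')$.

Every newly labelled letter is visible and has an index that begins with
$\sigma10^e$ for some $\sigma$ of length $\ell$. So it lies outside the domains of
$s'$ and $\kappa$. Its label is a value of $t\setminus s$ or of $\kappa$, and thus
is not in $B$. Hence $s''$ is admissible.

\medskip\noindent\emph{Step 4: moving the witnesses.}
The segment $Q_j$ ends with $D_{\sigma_j}$, possibly with finitely many initial
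letters deleted. By \eqref{eq:absorb} there is therefore a segment $Z_j$ with
\begin{equation}\label{eq:Q}
  Q_j=v_j'\ Z_j\ \tilde v_j\ R_{\sigma_j,j}\cdots R_{\sigma_j,r}.
\end{equation}
Define a replacement $h$ by
\begin{align*}
  h(z)&=s''(g(z))&&\text{for }z\in\Gamma,\\
  h(\kappa(z))&=s''(g(z))&&\text{for visible cut letters }z,\\
  h(\kappa(c_j))&=s''(Z_j)&&\text{for }j=1,\dots,r,
\end{align*}
and let it fix all other markers. By (a) and the injectivity of $\kappa$, these
clauses concern distinct markers. By \eqref{eq:unique} and Step~3 we have
$h(t(z))=s''(g(z))$ for every $z\in\Gamma$.

Let $U=u_0P_1u_1\cdots P_nu_n$ be any name, with segments $P_i$ and
$u_i\in\Sigma^*$. By Lemma~\ref{lem:markers}, an occurrence of a marker in $t(U)$
either lies inside some $u_i$ or is the label of a position of some $P_i$. Hence
\[
  h(t(U))=h(u_0)\,s''(g(P_1))\,h(u_1)\cdots s''(g(P_n))\,h(u_n).
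\]
Each $g(P_i)$ is a segment, and $h$ maps every marker into $s''(\LL)$. So $h$ maps
lists of $N_t$ to lists of $N_{s''}$. If $U$ occurs in $\psi$, then
$h(t(U))=s''(U)$ by (b) and Step~2. Moreover, $h$ fixes the markers in
$\kappa(v_j')$ and $\kappa(v_j'')$, so \eqref{eq:Q} gives
\[
  h(w_j)=\kappa(v_j')\,s''(Z_j)\,\kappa(v_j'')\,
  s''(R_{\sigma_j,j}\cdots R_{\sigma_j,r})=s''(Q_j).
\]

Now apply $h$ to the list witnesses and keep the element witnesses. Since $h$ fixes
all critical markers, Lemma~\ref{lem:cross} and induction on terms show that the new
value of each list term of $\psi$ is the $h$-image of its old value. True equations
thus remain true. As $\psi$ is positive, $N_{s''}\models\psi(\vec Q)$.
\end{proof}

To apply the lemma we need names for tails. Given a frame, call a name
\emph{normal} if it is a product of $\ell$-segments and letters of $\Sigma$. We
always fix such a factorization. For a normal name $A$ we define $A[n]$ as follows.
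If $A\in\Sigma^*$, then $A[n]=A\uparrow n$, which is defined for $n\leq|A|$.
Otherwise $A=uPA'$, where $u\in\Sigma^*$ and $P=x_0x_1\cdots$ is the first
$\ell$-segment. Let $\nu$ be least such that $u\,\kappa(x_0\cdots x_{\nu-1})$ has
length at least $n$, and put
\begin{equation}\label{eq:tail}
  A[n]=z\,(P\uparrow\nu)\,A',\qquad
  z=\bigl(u\,\kappa(x_0\cdots x_{\nu-1})\bigr)\uparrow n .
\end{equation}
Here $z$ is a suffix of $u$ or a proper suffix of a marker. If $s'$ contains a
sufficiently large finite part of $\kappa$, then $s'(A)=w\,s'(A[n])$ for some
$w\in\Sigma^n$. We define $\vec A[\vec n]$ componentwise, and we order $\NN^m$
componentwise.

\begin{lemma}\label{lem:path}
Fix a frame. Let $\varphi(X_1,\dots,X_m)$ be a positive formula whose names are
normal, and let $\vec A$ be a tuple of normal names whose factorizations contain
$\varrho$ segments in total. Assume that no value of $\kappa$ occurs in any of these
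names, and that no extension of $p$ excludes $\varphi$ at a tuple of rank less than
$\varrho$. Let $\vec n^{\,0}<\vec n^{\,1}<\cdots$ be an infinite sequence such that
all $\vec A[\vec n^{\,\iota}]$ are defined. Then some
$\varphi(\vec A[\vec n^{\,\iota}])$ is attainable.
\end{lemma}
\begin{proof}
Let $I\neq\varnothing$ be the set of coordinates that tend to infinity. For $i\in I$
write $A_i=u_iP_iA_i'$ as above, and let $\nu_i^\iota$ be the number $\nu$ in
\eqref{eq:tail} for $A_i[n_i^\iota]$. Then $\nu_i^\iota\to\infty$. After passing to
a subsequence, the coordinates outside $I$ are constant, all $\nu_i^\iota$ are
positive, and each difference $\nu_i^\iota-\nu_{i'}^\iota$ is constant or tends to
$\pm\infty$. Partition $I$ into classes $I_1,\dots,I_r$, putting $i$ and $i'$
together if this difference is constant and $P_i,P_{i'}$ have the same first letter.

Let $S_j$ be given by Lemma~\ref{lem:D}(iv) for the family $(P_i)_{i\in I_j}$. For
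$i\in I_j$ put $H_i=A_i'$ if $P_i=S_j$. Otherwise write $P_i=S_juP$ as in that
lemma and put $H_i=s(u)PA_i'$. The names $H_i$ are normal and contain no value of
$\kappa$. Let
\[
  \lambda_j^\iota=\max_{i\in I_j}\nu_i^\iota,\qquad
  Q_j^\iota=S_j\uparrow\lambda_j^\iota .
\]
Let $i\in I_j$ and $S_j=x_0x_1\cdots$. Under every admissible labelling that
contains enough of $\kappa$, the name $A_i[n_i^\iota]$ has the same value as
$z_i^\iota Q_j^\iota H_i$, where $z_i^\iota$ is a certain suffix of
\begin{equation}\label{eq:offset}
  \kappa(x_{\nu_i^\iota-1}\cdots x_{\lambda_j^\iota-1}).
\end{equation}
Let $\psi_\iota(Y_1,\dots,Y_r)$ result from $\varphi$ by substituting
$z_i^\iota\frown(Y_j\frown H_i)$ for $X_i$ if $i\in I_j$, and $A_i[n_i^\iota]$ for
$X_i$ if $i\notin I$. It suffices to show that
$\psi_\iota(Q_1^\iota,\dots,Q_r^\iota)$ is attainable for some $\iota$.

We check the hypotheses of Lemma~\ref{lem:transfer} for large $\iota$. The number $k$
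of occurrences of $\cons$ and $\frown$ in $\psi_\iota$ does not depend on $\iota$.
Let $n_0$ bound the numbers $\nu$ in \eqref{eq:tail} for the coordinates outside $I$.
Then $C$ does not depend on $\iota$ either, and eventually $\lambda_j^\iota>n_0+k$.

If $j\neq j'$, then either $S_j$ and $S_{j'}$ have different first letters, in which
case their first $\omega$ letters are disjoint, or
$|\lambda_j^\iota-\lambda_{j'}^\iota|\to\infty$. This gives (a). The letters in
\eqref{eq:offset} stand before $v_j$ and within a bounded distance of it. For the
same reason they eventually lie outside $C\cup V$. So, by Lemma~\ref{lem:markers},
the words $z_i^\iota$ satisfy (b). The other names in $\psi_\iota$ have the required
form and contain no value of $\kappa$.

Finally, for $\vec w\in(\Sigma^*)^r$, the sentence $\psi_\iota(\vec w)$ is equivalent
under every labelling to $\varphi$ at the tuple with the components
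$z_i^\iota w_jH_i$ and $A_i[n_i^\iota]$. No component has more infinite segments
than $A_i$, and those with $P_i=S_j$ have one fewer. This tuple has rank less than
$\varrho$, which gives (c).
\end{proof}

We can now force minimal counterexamples.

\begin{proposition}\label{pro:dense}
Let $\varphi(X_1,\dots,X_m)$ be positive and $K\geq1$. Suppose that some extension
of a condition $p_0$ excludes $\varphi$ at some tuple of names. Then there are an
extension $p^*=(s^*,B^*)$ of $p_0$ and a tuple $\vec A^*$ such that $p^*$ excludes
$\varphi(\vec A^*)$ and, for every labelling $t\supseteq s^*$,
\[
  N_t\models(\forall\vec Y)\bigl(\vec Y\prec_K\vec A^*\rightarrow
  \varphi(\vec Y)\bigr).
\]
\end{proposition}
\begin{proof}
Among all pairs of an extension $p=(s,B)$ of $p_0$ and a tuple $\vec A$ such that $p$
excludes $\varphi(\vec A)$, choose one for which the rank $\varrho$ of $\vec A$ is
least. Factor $\vec A$ and the names in $\varphi$ into letters of $\Sigma$, visible
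letters, and infinite segments, using $\varrho$ infinite segments for $\vec A$.
Choose $\ell\geq1$ so that $\Gamma_\ell$ contains these visible letters, the end
letters of these segments, and the domain of $s$. Extend $p$ so that $s$ has domain
$\Gamma_\ell$. By Lemma~\ref{lem:D}(iii) we can replace all the names by normal names
with the same values under $s$, and with $\varrho$ segments in $\vec A$. Only finitely
many markers occur in these names. We complete $\ell$ and $p$ to a frame by a map
$\kappa$ that avoids them. Then Lemma~\ref{lem:path} applies.

Consider the directed graph of all $\vec n$ for which $\vec A[\vec n]$ is defined,
with edges from $\vec n$ to $\vec n+\vec d$ for
$\vec d\in\{0,\dots,K\}^m\setminus\{\vec0\}$. Call $\vec n$ \emph{good} if
$\varphi(\vec A[\vec n])$ is attainable. The vertex $\vec0$ is not good, because $p$
excludes $\varphi(\vec A)$. Let $F$ be the set of vertices reachable from $\vec0$ by
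paths without good vertices. By Lemma~\ref{lem:path} no such path is infinite. So $F$
is finite by K\"onig's lemma.

Let $F'$ be the finite set of successors of vertices of $F$ that are not in $F$. All
of them are good. Hence there is an admissible $s'$ with
$N_{s'}\models\varphi(\vec A[\vec n])$ for all $\vec n\in F'$. We let $s'$ contain
enough of $\kappa$ for $\vec A[\vec n]$ to denote the corresponding tuple of tails of
$\vec A$, for all $\vec n\in F\cup F'$. Extend $(s',B)$ to a condition $p^*$ that
satisfies or excludes each $\varphi(\vec A[\vec n])$ with $\vec n\in F$.

The set of $\vec n\in F$ for which $p^*$ excludes $\varphi(\vec A[\vec n])$ contains
$\vec0$. Let $\vec n$ be maximal in this set and put $\vec A^*=\vec A[\vec n]$. If
$t\supseteq s^*$ and $\vec Y\prec_K\vec A^*$ in $N_t$, then $\vec Y$ is the value of
$\vec A[\vec n']$ for a successor $\vec n'$ of $\vec n$. The condition $p^*$ satisfies
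$\varphi(\vec A[\vec n'])$, by maximality if $\vec n'\in F$ and by the choice of $s'$
if $\vec n'\in F'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We construct a sequence of conditions $(s_n,B_n)$, each extending the previous one,
by carrying out the following countably many tasks:
\begin{enumerate}[label=(\arabic*)]
\item label each visible letter;
\item satisfy or exclude each positive sentence;
\item for each positive $\varphi(\vec X)$ and each $K$, pass to the condition $p^*$ of
  Proposition~\ref{pro:dense} if its hypothesis holds for the current condition.
\end{enumerate}
Let $M$ be the direct limit of the structures $N_{s_n}$. Its elements are the letters
of $\Sigma$. Its lists are the names, where $U$ and $U'$ are identified if
$s_n(U)=s_n(U')$ for some $n$. A positive sentence holds in $M$ if and only if it holds
in some $N_{s_n}$.

By Lemma~\ref{lem:base}, $M$ satisfies $T_1$, $\Card_q$, and left cancellation. By
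Lemma~\ref{lem:D}(iii), a non-empty name is a letter of $\Sigma$ or a visible letter,
followed by a name. So $M\models\CA$ by task~(1).

Let $\varphi(\vec X)$ be positive, with parameters given by constants, and suppose
that it fails at some tuple of $M$. By task~(2) this instance is excluded at all
sufficiently late stages. So the hypothesis of Proposition~\ref{pro:dense} held when
task~(3) was carried out for $\varphi$ and $K$. The resulting tuple satisfies
$M\not\models\varphi(\vec A^*)$. If $\vec Y\prec_K\vec A^*$ in $M$, then this positive
fact holds in all late $N_{s_n}$, and therefore $M\models\varphi(\vec Y)$. Thus the
premise of the suffix induction axiom for $\varphi$ and $K$ fails in $M$. This proves
suffix induction for positive formulas, and Lemma~\ref{lem:positive} gives
$M\models\SIND{\EE}$.

Finally, $Y=D_1$ and $X=D_1^\omega D_2$ are segments, and $YX=X$. No $s_n(Y)$ is empty.
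Hence $M\models Y\frown X=X\wedge Y\neq\nil$.
\end{proof}

The first part of the next corollary contains \cite[Conjecture~4.17]{HV}, which is the
same statement with $\Open$ in place of $\EE$.

\begin{corollary}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $T_1+\MIND{\EE}\nvdash Y\frown X=Z\frown X\rightarrow Y=Z$.
\item $T_1+\SIND{\EE}\nvdash\IND{\forall_1}$. In particular,
  $T_1+\IND{\exists_1}\nvdash\IND{\forall_1}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i) put $Z=\nil$ and use Lemma~\ref{lem:contains} and Theorem~\ref{thm:main}. For
(ii) use in addition Lemma~\ref{lem:sharp}(i).
\end{proof}

Right cancellation of a single element is provable by quantifier-free simultaneous
induction on two variables \cite[Lemma~4.4]{HV}. Hetzl and Vierling ask whether
big-step induction on one variable suffices. A small change to their model shows that
it does not.

\begin{proposition}
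$T_1$ with quantifier-free big-step induction on one variable, for all step sizes,
does not prove $Y\frown\cons(x,\nil)=Z\frown\cons(x,\nil)\rightarrow Y=Z$.
\end{proposition}
\begin{proof}
The model $M_2$ of \cite[Definition~4.8]{HV} has the elements $\NN$. Its lists are
well-ordered words, closed under concatenation and under deleting the first letter.
They include $\NN^*$ and $W=(0,1,2,\dots)$, and every infinite one begins with
$w\,(W\uparrow n)$ for some $w\in\NN^*$ and $n\in\NN$. By \cite[Lemma~4.12]{HV}, an
equation in one list variable with parameters is either true of all lists of $M_2$ or
false of all lists whose first letter is sufficiently large.

Take as new lists the pairs $(U,f)$ of a list $U$ of $M_2$ and a flag $f\in\{0,1\}$,
where $f=0$ if $U$ is empty or has a last letter. Define $(U,f)\frown(U',f')$ to be
$(UU',f')$ if $U'\neq\varepsilon$, and $(U,f)$ otherwise. With $\nil=(\varepsilon,0)$
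and $\cons(n,(U,f))=(nU,f)$ we obtain a model of $T_1$. The lists $Y=(W,0)$ and
$Z=(W,1)$ refute the formula.

We claim that every list equation in $X$ with parameters has a constant truth value on
the lists with sufficiently large first letter. By the cited lemma we may assume that
the equation, with flags erased, is true of all lists of $M_2$. Write each side as a
product of non-empty parameters and copies of $X$. Substituting different one-letter
lists shows that both sides end in $X$ or neither does. For non-empty $X$ the flags of
the two sides are thus equal in the first case and independent of $X$ in the second.
This proves the claim.

A quantifier-free formula that satisfies the premises of induction with step size $d$
holds of all finite lists. By the claim it holds of all lists with sufficiently large
first letter. Every infinite list becomes such a list when a suitable multiple of $d$
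letters is deleted. The induction step then yields the formula for that list.
\end{proof}

\section{Conclusion}

We have shown that, over $T_1$ and in the language of $\nil$, $\cons$, and $\frown$, a
proof of right cancellation by suffix induction needs an induction formula with a
universal list quantifier in its negation normal form. Simultaneous induction, large
steps, parameters, existential list quantifiers, and element quantifiers do not replace
it, even over two elements. A prover whose inferences can be formalized in
$T_1+\SIND{\EE}$ therefore fails on this problem.

Our results separate $\exists_1$ and $\forall_1$ induction in one direction only, and we
leave open whether $T_1+\IND{\forall_1}$ proves $\IND{\exists_1}$. The construction also
depends on the language, since replacing markers does not respect operations such as
length or reversal. It would be useful to know which recursively defined operations can
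be added to $\mathcal L_1$ without making right cancellation provable by existential
induction.

\end{document}
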